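# Online Network Flow Optimization with Logarithmic Constraint Violation at Almost Every Arrival Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the service-chain control problem of Valls, Iosifidis, de Mel and Tassiulas, whose policy has $O(\sqrt T)$ regret and $O(\sqrt T)$ cumulative violation of flow conservation. We reduce the expected violation to $O(\log T)$, with the same order of expected regret, at every feasible arrival rate outside finitely many hyperplanes. Arrivals are i.i.d. with finite variance. Costs are linear, bounded and otherwise arbitrary, but do not react to arrivals or decisions. Our bound is $O(\log(1+\delta\sqrt T)/\delta)$, where $\delta$ is the distance to the exceptional rates. It needs no Slater condition and no knowledge of $\delta$ or $T$. Given a second-moment bound, a variant has violation $O(1)$, $O(\log T)$ or $O(\sqrt T)$, depending on the rate. At this regret, these orders are optimal for the peak expected violation in every network, provided the arrivals have nonsingular covariance and have zero in their support. These policies use a geometric computation that may be expensive. With per-component feedback, a polynomial-time variant attains $O(\log T\log\log T)$ at all non-exceptional rates.**

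## I. Introduction

### A. Background & Motivation

A network that runs analytics services must decide where to send data and which functions should process it. The quality and cost of these functions change over time and are learned only by using them. Valls et al. [1] formulated this task as online optimization with long-term flow conservation constraints. Their Theorem 1 gives $O(\sqrt T)$ regret and $O(1/\sqrt T)$ average constraint violation, under a Slater condition and for a given horizon $T$.

In this model the cumulative violation is the amount of data waiting in the network. For inequality constraints, it is known that tightening the constraints removes the violation [2]. That technique does not apply here, because a node cannot process data it has not received. To our knowledge, $O(\sqrt T)$ remains the best bound for stochastic equality constraints at $O(\sqrt T)$ regret against arbitrary costs [1], [3]. We therefore ask: *how much data must a network hold in order to learn at this rate?*

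### B. Methodology & Contributions

We separate the decision of how much data to release from the decision of how to route it. The capacity region splits into finitely many *chambers*, and within each one optimal flows depend affinely on the load, whatever the cost. Our controller varies the released load inside one chamber. A coupling argument shows that costs which do not react to the traffic cannot exploit these variations. The contributions are as follows.

*(i) Logarithmic Violation:* For such costs we obtain $O(\sqrt T)$ regret and $O(\log T/T)$ average violation in the interior of every chamber. The average violation is $O(1/\sqrt T)$ at all feasible rates, including those on the boundary of the capacity region. One noisy scalar observation per slot suffices (Theorem 1).

*(ii) Optimality at Each Rate:* For arrivals with nonsingular covariance and zero in their support, we determine the optimal order of the peak expected violation at every rate in every network (Theorems 2 and 3). We also show that the dependence on $\delta$ is sharp, and that reactive costs force order $\sqrt T$ whenever the arrivals are nonconstant.

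*(iii) Known Horizon:* Under a Slater condition and with $T$ given, as in [1], the average violation at time $T$ itself can be made $O(1/T)$ (Corollary 3).

**Organization.** Secs. II and III contain the model and the main result. Sec. IV gives extensions, Sec. V lower bounds, and Sec. VI a comparison with earlier work. The Appendix contains the proofs.

## II. System Model

### A. Network and Decision Variables

There is one buffer for each pair of a node and a commodity. In slot $t$ the controller selects a vector $x_t$ of routing, processing and early-exit decisions from a polytope $C\subset\mathbf R^d_+$ that contains $0$. This changes the buffers by $Ex_t$, where $E$ is the known matrix called $A+B$ in [1]. Exogenous data $\lambda_t\succeq0$ then arrives at $s$ known buffers, the *sources*. We identify vectors in $\mathbf R^s$ with buffer vectors that vanish off the sources. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

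### B. Constraints

The backlog evolves as
$$Q_1=0,\qquad Q_{t+1}=Q_t+Ex_t+\lambda_t .$$
As in [1], an action is admissible if $Q_t+Ex_t\succeq0$, which excludes dummy data. The flows that serve a load $b$, and the capacity region, are
$$X(b):=\{x\in C\mid Ex+b=0\},\qquad \Lambda:=\{b\in\mathbf R^s_+\mid X(b)\ne\emptyset\}.$$

**Assumption 1.** *If $0\preceq b'\preceq b\in\Lambda$, then $b'\in\Lambda$. If $x\in C$ and $Ex\succeq0$, then $Ex=0$.*

The service chains of [1, Sec. II] satisfy this. Their $E$ is the incidence matrix of a layered graph with the sink row removed. The first property follows by decomposing a flow into paths and cycles and scaling down the paths. The second follows from $\langle\mathbf 1,Ex\rangle\le0$.

**Assumption 2.** *The $\lambda_t$ are i.i.d., and $\lambda_t$ is independent of the past and of $x_t$. Their mean $\lambda$ lies in $\Lambda$, with $\lambda_{\min}:=\min_{i\le s}\lambda_i>0$. Also, $\mathbf E\lambda_{t,i}^2\le\nu^2<\infty$ for every source $i$.*

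In particular, $\Lambda$ is a full-dimensional polytope. Let $\bar b:=\max_{b\in\Lambda}\|b\|_\infty$.

### C. Cost Functions

The cost of slot $t$ is $\langle c_t,x_t\rangle$, where $\|c_t\|\le G$ and negative entries represent rewards.

**Assumption 3.** *The unknown sequence $\{c_t\}$ is fixed in advance.*

Random exogenous costs are covered by conditioning on them. We allow either of two feedback models. Expectations in both are conditional on the past and on $x_t$.

**(F1)** *Per-component feedback, as in [1].* We observe a vector $F_t$ whose mean is the entry-wise product $c_t\circ x_t$. Put $\hat c_{t,l}=F_{t,l}/x_{t,l}$ if $x_{t,l}>0$, and $\hat c_{t,l}=0$ otherwise. We require $\mathbf E\|\hat c_t\|^2\le G^2$.

**(F2)** *Aggregate feedback.* We observe a scalar $f_t$ with mean $\langle c_t,x_t\rangle$ and $\mathbf Ef_t^2\le G^2$, where $G$ is known.

## III. Online Resource Allocation

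### A. Optimality Criterion

**Definition 1** (Regret and violation)**.**
$$R_T:=\max_{x\in X(\lambda)}\mathbf E\sum_{t=1}^T\langle c_t,x_t-x\rangle,\qquad V_T:=\mathbf E\Big\|\sum_{t=1}^T(Ex_t+\lambda_t)\Big\|=\mathbf E\|Q_{T+1}\|.$$
*The peak expected violation is $V_T^*:=\max_{t\le T}V_t$.*

Up to the choice of norm, $V_T/T$ is the quantity bounded in [1, Theorem 1(ii)]. Every admissible policy has $V_T\ge\|\lambda\|$, because $Q_{T+1}\succeq\lambda_T$.

### B. Chambers

Let $\Phi_c(b):=\min_{x\in X(b)}\langle c,x\rangle$. By linear programming duality, $\Phi_c$ is a maximum of finitely many affine functions on $\Lambda$. We use the following form of a classical decomposition [4], [5].

**Proposition 1.** *The region $\Lambda$ is a union of finitely many full-dimensional polytopes with disjoint interiors, called chambers. There is also a finite family $\Pi$ of Lipschitz maps on $\Lambda$, with $\pi(b)\in X(b)$, such that:*

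*(i) for every $c$, some $\pi\in\Pi$ satisfies $\langle c,\pi(b)\rangle=\Phi_c(b)$ for all $b\in\Lambda$;*

*(ii) every $\pi\in\Pi$ is affine on every chamber;*

*(iii) the chambers are the maximal affine pieces of a finite sum $\Phi$ of functions $\Phi_c$.*

The *walls* are the boundaries of the chambers. They include $\partial\Lambda$, depend only on the network, and lie in finitely many hyperplanes. The *margin* $\delta(b)$ is the distance from $b$ to the walls.

### C. Algorithm

Epoch $k\ge0$ consists of slots $n,\dots,2n-1$, where $n=2^k$. Given an estimate $m\in\Lambda$ of $\lambda$, define
$$\epsilon=\frac{\delta(m)}{6s},\qquad v_0=m-\epsilon\mathbf 1,\qquad v_i=v_0+2s\epsilon\,\mathbf e_i\quad(1\le i\le s),\qquad v_{s+1}=0. \tag{1}$$
The points $v_0,\dots,v_s$ are within $\delta(m)/2$ of $m$, so they belong to $\Lambda$.

In each slot the controller either *skips*, releasing $b_t=0$, or releases a load $b_t\in m+[-\epsilon,\epsilon]^s$. In both cases $b_t=\sum_j\alpha_{t,j}v_j$ for convex weights $\alpha_t$. A skip uses $\alpha_{t,s+1}=1$. Otherwise we set $\alpha_{t,i}=(b_{t,i}-m_i+\epsilon)/(2s\epsilon)$ for $1\le i\le s$ and put the remaining weight on $v_0$ (all of it if $\epsilon=0$).

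A learner, specified in Lemma 4, proposes one flow for each $v_j$. Its action set is $\mathcal P:=\prod_{j=0}^{s+1}X(v_j)$. Below, $\mathrm{clip}_\epsilon$ truncates each coordinate to $[-\epsilon,\epsilon]$.

**Algorithm 1**

1. **Set** $Z_1=0$.
2. **At the start of each epoch,** let $m$ be a point of $\Lambda$ nearest to the average of all past arrivals ($m=0$ in epoch $0$). Compute (1) and start a new learner on $\mathcal P$.
3. **In each slot $t$:**
   - Plan the load $u_t=m+\mathrm{clip}_\epsilon(Z_t)$.
   - Release $b_t=u_t$ if $u_t\preceq Q_t$, and skip otherwise.
   - Obtain $z_t\in\mathcal P$ from the learner and play $x_t=\sum_j\alpha_{t,j}z_{t,j}$.
   - Update the learner and set $Z_{t+1}=Z_t+\lambda_t-u_t$.

Every action is admissible, since $x_t\in X(b_t)$ and $b_t\preceq Q_t$. The update of $Z_t$ subtracts the planned load even after a skip. Skipped data therefore becomes a reserve that protects later slots, and its size needs no tuning.

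Define
$$\Psi(T,\delta):=\frac{\log(1+\delta\sqrt T)}{\delta},\qquad \Psi(T,0):=\sqrt T .$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, with feedback (F1) or (F2). For all $T\ge1$, Algorithm 1 satisfies*
$$\text{(i)}\quad R_T\le\Gamma\sqrt T,\qquad\qquad\text{(ii)}\quad V_T\le\Gamma\,\Psi(T,\delta(\lambda)),$$
*where $\Gamma$ depends only on the network, $G$, $\nu$ and a positive lower bound on $\lambda_{\min}$.*

The regret bound does not deteriorate as $\lambda$ approaches a wall. Off the walls, claim (ii) improves the average violation of [1] from $O(1/\sqrt T)$ to $O(\log T/T)$. Since $\Psi\le\sqrt T$, the order obtained in [1] holds on all of $\Lambda$, with no Slater condition.

## IV. Extensions & Discussion

*1) Light traffic:* If the chamber of $\lambda$ contains $0$, skipping does not leave the chamber and no growing reserve is needed. The following variant exploits this.

**Algorithm 2.** At the start of each epoch compute $m$ and (1) as before. If $\epsilon>0$, let $\ell$ be the least power of two that is at least $\max\{1,16s\nu^2\bar b/\epsilon^3\}$. The epoch is a *batch epoch* if $\epsilon>0$, $\ell\le\sqrt n$, and the chamber of $m$ contains $0$.

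Other epochs run Algorithm 1, using only the data that arrived in such epochs. A batch epoch leaves $Z$ unchanged and uses a separate store $Y$, initially empty and carried over between batch epochs:

1. Divide the epoch into blocks of $\ell$ slots and skip the first block.
2. At the end of each block, add its total arrivals $a$ to $Y$.
3. If another block follows in the epoch and $a\succeq\ell(m-\epsilon\mathbf 1)$, withdraw $U=\min\{Y,\ell(m+\epsilon\mathbf 1)\}$ and release $U/\ell$ in each slot of that block. If the test on $a$ fails, skip that block.

Released loads are routed by the learner as in Algorithm 1.

**Theorem 2.** *Under the hypotheses of Theorem 1, with $\nu$ known, Algorithm 2 has $R_T=O(\sqrt T)$ and*
$$V_T^*=\begin{cases}O(1)&\text{if $\lambda$ is interior to a chamber containing $0$,}\\ O(\log T)&\text{if $\lambda$ is interior to another chamber,}\\ O(\sqrt T)&\text{if $\lambda$ lies on a wall.}\end{cases}$$
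*The constants may depend on the arrival law, but not on the cost sequence.*

*2) Computation:* The margin is evaluated only once per epoch, but we do not claim that it can be computed in polynomial time. It can be replaced by
$$\hat\delta(b):=\min\{\delta_0,\ \mathrm{dist}(b,\partial\Lambda)\},$$
which takes $2s$ linear programs, one per signed coordinate direction. Under (F1), each slot of Algorithm 1 then needs only polynomially many linear and convex quadratic programs of polynomial size.

**Corollary 1.** *Use $\hat\delta$ in Algorithm 1, under the hypotheses of Theorem 1.*

*(a) If $0\le\delta_0\le\delta(\lambda)$, Theorem 1 holds with $\delta_0$ in place of $\delta(\lambda)$.*

*(b) If epoch $k$ uses $\delta_0=1/\log(k+2)$, then $R_T=O(\sqrt T)$ and $V_T=O(\log T\log\log T)$ for each fixed $\lambda$ off the walls.*

*3) Reactive costs:* Call the costs *reactive* if $c_t$ may depend on everything before slot $t$. The orders of [1] persist in this case, again without a Slater condition.

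**Corollary 2.** *Under Assumptions 1 and 2, with (F1) or (F2), the choice $\delta_0=0$ gives $R_T,V_T=O(\sqrt T)$ for reactive costs.*

*4) Known horizon:* A controller that knows $T$ can drain the network just before that time. The next result assumes $\lambda\in\mathrm{int}\,\Lambda$. For service chains, this follows from the Slater condition of [1] by path decomposition.

**Corollary 3.** *In the setting of Corollary 2, suppose $\lambda\in\mathrm{int}\,\Lambda$ and $T$ is known. Then a policy that does not know the arrival law has $R_T=O(\sqrt T)$ and $V_T=O(1)$, with constants that may depend on that law.*

This bounds the violation at time $T$ only, and not its peak.

## V. Performance Evaluation

### A. System Setup

We evaluate the algorithms analytically, against all admissible policies. A competing policy may know $T$ and the arrival law, receive noiseless feedback, and store data at intermediate nodes. When the cost is constant in time, it may know the cost too.

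### B. Results

*1) Optimality in every network:* Write $R_T^+=\max\{R_T,0\}$.

**Theorem 3.** *Fix a network and an arrival law satisfying Assumptions 1 and 2. In each case below there is $\kappa>0$, independent of $T$ and of the policy.*

*(a) If $\lambda$ lies on a wall and the $s\times s$ covariance of $\lambda_t$ is nonsingular, there is a constant cost vector for which every policy has $V_T^*(R_T^++V_T^*)\ge\kappa T$.*

*(b) If $\lambda$ is interior to a chamber not containing $0$, and $0$ is in the support of $\lambda_t$, there is a constant cost vector for which every policy has $R_T^++V_T^*\ge\kappa T\exp(-V_T^*/\kappa)$.*

*(c) If $\lambda_t$ is nonconstant, then for every policy there are reactive costs with $V_T^*(R_T^++V_T^*)\ge\kappa T$.*

At regret $O(\sqrt T)$, parts (a) and (c) force $V_T^*=\Omega(\sqrt T)$, and part (b) forces $V_T^*=\Omega(\log T)$. Independent Poisson or Bernoulli sources meet the distributional conditions. **Key message:** For such arrivals Algorithm 2 has the optimal order of peak expected violation at every feasible rate, and Assumption 3 cannot be dropped.

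*2) Dependence on the margin:* Consider one source and one function offered in two grades, so that $C=[0,1]\times[0,2]$ and $Ex=-(x_1+x_2)$. The chambers are $[0,1]$, $[1,2]$ and $[2,3]$. Let $c_t=(0,1)$, and let $\lambda_t\in\{0,2\}$ have mean $1+\delta$, where $\delta\ge0$.

**Proposition 2.** *Let $L\ge0$, $L'=36(L+1)$ and $\delta+T^{-1/2}\le1/L'$. In this example, $R_T\le L\sqrt T$ implies $V_T^*\ge\Psi(T,\delta)/L'$.*

**Key message:** The function $\Psi$ in Theorem 1 is sharp jointly in $T$ and $\delta$.

## VI. Related Work

**Online Optimization with Stochastic Constraints.** The closest results are [1] and the $O(\sqrt T)$ regret and violation bounds of Yu, Neely and Wei [6]. Wei, Yu and Neely [3] extended the latter to equality constraints. Yu, Lee and Lee [7] removed the Slater condition for inequalities, with violation $O(\sqrt T\log T)$. Constant or zero violation is known for fixed [8] and stochastic [2] inequalities, where slack in one slot may offset excess in another. Apart from [1], these papers allow general convex functions. We use linear costs and a known matrix to obtain a smaller, two-sided violation.

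**Cost–Delay Tradeoffs.** For stationary costs, this subject goes back to Berry and Gallager [9]. Logarithmic and polylogarithmic backlogs under polyhedral structure were obtained by Neely [10] and by Huang and Neely [11]. Vineeth and Mukherji [12] studied how the tradeoff for a single queue depends on the position of the rate among the breakpoints of its cost. Their analysis is the precedent for our three regimes, and our lower bounds adapt arguments from this literature. Our margin resembles the general position gap in dynamic matching [13]. The new feature of our upper bounds is that they hold against every bounded cost sequence fixed in advance.

**Learning in Networks.** Unknown stationary edge costs are treated in [14], and adversarial networks with bandit feedback in [15] under a different benchmark. Our learners are standard. One is online gradient descent [16] with the ratio estimator of [1]. The other is exponential weights for linear bandits [17], with a variance bonus as in [18]. Such bonuses were used for heavy-tailed noise in [19]. The coupling in Lemma 3 follows the monotonicity method of Loynes [20].

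## VII. Conclusions

With i.i.d. finite-variance arrivals and linear costs fixed in advance, $O(\sqrt T)$ regret requires only logarithmic backlog at almost every feasible rate. We have not optimized the dependence of the constants on the network, which may be large. It remains open whether a polynomial-time policy can attain the exact bound of Theorem 1 without information about the margin.

## Appendix

We write $\lesssim$ for inequality up to a constant with the same dependencies as $\Gamma$. Let $\xi_t=\lambda_t-\lambda$ and $S_j=\sum_{t\le j}\xi_t$. Maxima over sums include the empty sum.

For a random walk $M_j$ with centered i.i.d. steps of variance $\sigma^2$, we use the inequalities of Doob and of Kingman [21]:
$$\mathbf E\max_{j\le T}M_j^2\le4\sigma^2T,\qquad \mathbf E\sup_{j\ge0}(M_j-\gamma j)\le\frac{\sigma^2}{2\gamma}\quad(\gamma>0).$$
Since $\Psi(T,\gamma)=\int_0^{\sqrt T}(1+\gamma y)^{-1}dy$, splitting the integral at the points $2^{k/2}$ gives
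$$\min\{\sqrt T,1/\gamma\}\lesssim\sum_{k:\,2^k\le T}\min\{2^{k/2},1/\gamma\}\lesssim\Psi(T,\gamma). \tag{2}$$

### A. Preliminaries

*Proof of Proposition 1:* An edge of $X(b)$ is parallel to the common kernel of $E$ and some of the constraint rows of $C$. Hence only finitely many edge directions occur as $b$ varies. The hyperplanes orthogonal to these directions divide $\mathbf R^d$ into finitely many open cones.

Fix one cone. For $c$ in it, no edge is orthogonal to $c$, so the minimizer over $X(b)$ is a unique vertex. A vertex is optimal exactly when all edges leaving it have nonnegative cost. This condition depends only on the cone, so we may call the minimizer $\pi(b)$. Every $c$ lies in the closure of some cone, which proves (i).

Choose a basis of $\mathbf R^d$ inside each cone. The corresponding $\pi$ is a linear function of the values $\Phi_c$ for $c$ in that basis, so it is Lipschitz. Let $\Phi$ be the sum of $\Phi_c$ over all chosen vectors, and define the chambers by (iii). If a sum of convex functions is affine on a convex set, so is each summand. This gives (ii). ∎

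**Lemma 1** (Random walks)**.** *For each source $i$ and each $\gamma\ge0$,*
$$\mathbf E\max_{\tau}\sum_{j=\tau}^{T}(\xi_{j,i}-\gamma)\lesssim\Psi(T,\gamma),\qquad \mathbf E\max_{\tau\le t\le T}\sum_{j=\tau}^{t}(-\xi_{j,i}-\gamma)\lesssim\Psi(T,\gamma).$$

*Proof:* For the first bound, reverse time and use Doob, Kingman and (2). Doob also gives the second bound when $\gamma\sqrt T\le1$.

Suppose $\gamma\sqrt T>1$. The second maximum equals $\max_{t\le T+1}W_t$, where $W_1=0$ and $W_{t+1}=(W_t-\xi_{t,i}-\gamma)^+$. Put $\beta=2\gamma/\nu^2$. Arrivals are nonnegative and $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, so
$$\mathbf E\exp(-\beta(\xi_{t,i}+\gamma))\le\exp(\beta^2\nu^2/2-\beta\gamma)=1.$$
The function $\psi(w)=\exp(\beta w)-1-\beta w$ satisfies $0\le\psi(w^+)\le\psi(w)$. Hence $\mathbf E[\psi(W_{t+1})\mid W_t]\le\psi(W_t)+\beta\gamma$. Stopping when $W_t$ first reaches $y$ gives, for $\beta y\ge2$,
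$$\Pr\Big(\max_{t\le T+1}W_t\ge y\Big)\le\frac{\beta\gamma T}{\psi(y)}\le2\beta\gamma T\exp(-\beta y).$$
Integrating, the mean is at most $\beta^{-1}(3+\log(1+2\beta\gamma T))\lesssim\Psi(T,\gamma)$. ∎

**Lemma 2** (Estimation)**.** *Let $e_k=\|m-\lambda\|$ in epoch $k$. Then $\mathbf Ee_k^2\lesssim2^{-k}$. For $\kappa>0$, the epochs with $e_k\ge\kappa$ have expected total length $\lesssim1+\kappa^{-2}$.*

*Proof:* Epoch $0$ contributes a constant. For $k\ge1$ and $j=2^k-1$ we have $e_k\le2\|S_j\|/j$, because $\lambda\in\Lambda$. This gives the first claim.

Let $H=\sup_j(\|S_j\|-\kappa j/4)$. Kingman's bound, applied to each coordinate and sign, gives $\mathbf EH\lesssim1/\kappa$. If $e_k\ge\kappa$, then $2^k-1\le4H/\kappa$. These epochs thus have total length at most $2+8H/\kappa$. ∎

The next lemma shows that the mean output of a monotone buffer stays close to its mean input slot by slot. This is what protects the controller against arbitrary cost sequences.

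**Lemma 3** (Mean output)**.** *Let $\omega_j$ be i.i.d., let $Y_0$ be deterministic, and let*
$$Y_{j+1}=Y_j+a(\omega_j)-U_j,\qquad U_j=U(Y_j,\omega_j),$$
*where all variables are real and integrable. If $U(\cdot,\omega)$ is nondecreasing and $1$-Lipschitz, then*
$$\sum_{j<n}|\mathbf EU_j-\mathbf Ea|\le4M,\qquad M:=\max_{j\le2n}\mathbf E|Y_j|.$$

*Proof:* Run a copy $Y'_j$, with outputs $U_j'$, on the same $\omega_j$. Draw $Y_0'$ independently from the average of the laws of $Y_0,\dots,Y_{n-1}$.

By the hypothesis on $U$, the difference $Y_j-Y_j'$ never changes sign, and its modulus falls by exactly $|U_j-U_j'|$ at step $j$. Thus
$$\sum_j\mathbf E|U_j-U'_j|\le\mathbf E|Y_0-Y_0'|\le2M.$$
Moreover $\mathbf EY_j'=\frac1n\sum_{l<n}\mathbf EY_{j+l}$. So for $j<n$,
$$|\mathbf EU_j'-\mathbf Ea|=|\mathbf EY'_{j+1}-\mathbf EY_j'|=\tfrac1n|\mathbf EY_{j+n}-\mathbf EY_j|\le2M/n.$$
Sum over $j$ and use the triangle inequality. ∎

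### B. Proof of Theorem 1

**Proof outline.** Lemma 4 constructs the learners. Lemma 5 bounds $Z_t$ and the number of skips, and proves claim (ii). Lemma 6 combines these facts with Lemma 3 to prove claim (i).

Put $g_t=(\alpha_{t,j}c_t)_j$, so that $\langle g_t,z_t\rangle=\langle c_t,x_t\rangle$. This vector is determined before $z_t$ is drawn, even for reactive costs.

**Lemma 4** (Learning)**.** *Under (F1) or (F2) there is a learner such that, conditionally on the history at the start of an epoch,*
$$\mathbf E\sum_{t=n}^{t'}\langle g_t,z_t-z\rangle\lesssim\sqrt n\qquad\text{for all } z\in\mathcal P,\ n\le t'<2n.$$

*Proof:* Let $\eta=n^{-1/2}$.

*(F1).* Fix $z^\circ$ in the relative interior of $\mathcal P$ and start from $\bar z_n=z^\circ$. Propose $z_t=(1-1/n)\bar z_t+z^\circ/n$. Let $\bar z_{t+1}$ be the Euclidean projection of $\bar z_t-\eta\hat g_t$ onto $\mathcal P$, where $\hat g_t=(\alpha_{t,j}\hat c_t)_j$.

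If $\alpha_{t,j}>0$, every coordinate that is not identically zero on $X(v_j)$ is positive in $x_t$. Therefore $\langle\hat g_t,z\rangle$ is conditionally unbiased for $\langle g_t,z\rangle$, for all $z\in\mathcal P$. Nonexpansiveness of the projection gives
$$2\eta\langle\hat g_t,\bar z_t-z\rangle\le\|\bar z_t-z\|_2^2-\|\bar z_{t+1}-z\|_2^2+\eta^2\|\hat g_t\|_2^2.$$
Sum and take expectations. Replacing $\bar z_t$ by $z_t$ costs $O(1)$ in total.

*(F2).* Divide costs and observations by $G$. Let $N$ be the number of vertices of $\mathcal P$, which is bounded in terms of the network, and let $d'=d(s+2)$. If $n<2N$, play arbitrarily. Otherwise maintain a distribution $p_t$ on the vertices, initially uniform, and draw $z_t$ from $q_t(z)=(1-N/n)p_t(z)+1/n$. With $\dagger$ denoting the pseudoinverse, set
$$\Sigma_t=\sum_zq_t(z)zz^\top,\qquad h_t(z)=z^\top\Sigma_t^\dagger z,\qquad l_t(z)=\mathrm{clip}_{1/\eta}\big(f_tz^\top\Sigma_t^\dagger z_t\big)-\eta h_t(z),$$
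and update $p_{t+1}\propto p_t\exp(-\eta l_t)$.

We have $h_t(z)\le1/q_t(z)\le\eta^{-2}$ and $\langle p_t,h_t\rangle\le2\langle q_t,h_t\rangle\le2d'$. Before clipping, the estimator has conditional mean $\langle g_t,z\rangle$ and second moment at most $h_t(z)$. Clipping therefore changes its mean by at most $\eta h_t(z)$. So, conditionally on the past,
$$\langle g_t,z\rangle-2\eta h_t(z)\le\mathbf El_t(z)\le\langle g_t,z\rangle,\qquad \mathbf El_t(z)^2\le4h_t(z),\qquad|\eta l_t(z)|\le2.$$
Since $\exp(-y)\le1-y+2y^2$ on $[-2,2]$, telescoping the logarithm of the total weight gives
$$\sum_t\big(\langle p_t,l_t\rangle-l_t(z)\big)\le\frac{\log N}{\eta}+2\eta\sum_t\langle p_t,l_t^2\rangle.$$
Taking expectations, the regret of $p_t$ against each vertex is at most $(\log N+20d')\sqrt n$. Sampling from $q_t$ adds $O(N)$. Linearity extends the bound to all of $\mathcal P$. ∎

From now on let $\delta=\delta(\lambda)$ and $\gamma=\delta/(24s)$. Note that $1\lesssim\Psi(T,\gamma)\le24s\,\Psi(T,\delta)$. Call epoch $k$ *good* if $e_k<\gamma$, and *bad* otherwise.

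Since $|\delta(m)-\delta|\le e_k$, we have $\|v_j-\lambda\|\le(\delta+3e_k)/2$ for $j\le s$. Consequently:

- In a good epoch, $\epsilon\ge2\gamma>2e_k$, and $v_0,\dots,v_s$ lie in the chamber of $\lambda$.
- In a bad epoch, $\|v_j-\lambda\|\lesssim e_k$ for $j\le s$.

In both cases, every source satisfies
$$|\lambda_i-m_i|-\epsilon\le-\gamma+2e_k\mathbf 1\{e_k\ge\gamma\}. \tag{3}$$

**Lemma 5** (Backlog)**.** *Let $N_T$ count the skips in slots $1,\dots,T$. Then $\mathbf E\|Z_{T+1}\|$, $\mathbf EN_T$ and $V_T$ are all $\lesssim\Psi(T,\delta)$.*

*Proof:* Let $\Delta=\sum_{k:2^k\le T}2^ke_k\mathbf 1\{e_k\ge\gamma\}$. By Lemma 2, its $k$th term has mean $\lesssim\min\{2^{k/2},1/\gamma\}$. Thus $\mathbf E\Delta\lesssim\Psi(T,\gamma)$ by (2).

Fix a source and omit its index. Write $m(j)$ and $\epsilon(j)$ for the parameters used in slot $j$. For $t\le T$, let $\tau\le t$ be the last slot with $Z_\tau\le\epsilon(\tau)$, which exists because $Z_1=0$. Then $Z_{\tau+1}\le\lambda_\tau-m(\tau)$, and $u_j=m(j)+\epsilon(j)$ for $\tau<j\le t$. Using (3), and arguing symmetrically for $-Z$, we obtain
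$$\pm Z_{t+1}\le\bar b+2\Delta+\max_\tau\sum_{j=\tau}^t(\pm\xi_j-\gamma). \tag{4}$$
Let $H=\max_{i,\,t\le T+1}(-Z_{t,i})$. Lemma 1 now bounds both $\mathbf EH$ and $\mathbf E\|Z_{T+1}\|$ by a constant times $\Psi(T,\delta)$.

Next, $Q_t=Z_t+\rho_t$, where $\rho_t$ is the sum of $u_j\succeq0$ over the skipped slots $j<t$. A skip in slot $t\le T$ requires $\rho_{t,i}<\bar b+H$ for some $i$. Since $\delta(m)\le m_i$, we always have $u_{t,i}\ge m_i/2$. Hence each skip in an epoch with $e_k<\lambda_{\min}/2$ raises *every* coordinate of $\rho$ by at least $\lambda_{\min}/4$. There are at most $1+4(\bar b+H)/\lambda_{\min}$ such skips. The other epochs have expected total length $\lesssim1$ by Lemma 2.

This bounds $\mathbf EN_T$. Finally, $\|Q_{T+1}\|\le\|Z_{T+1}\|+s\bar bN_T$. ∎

**Lemma 6** (Regret)**.** $R_T\lesssim\sqrt T$.

*Proof:* Choose $\pi\in\Pi$ for the cost $\sum_{t\le T}c_t$, so that $\pi(\lambda)$ is the best fixed action. In each epoch apply Lemma 4 to $z=(\pi(v_j))_j$. With $x_t^*=\sum_j\alpha_{t,j}\pi(v_j)$, this gives
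$$R_T\le O(\sqrt T)+\mathbf E\sum_{t\le T}\langle c_t,x_t^*-\pi(\lambda)\rangle. \tag{5}$$

In an unskipped slot of a bad epoch, $\|x_t^*-\pi(\lambda)\|\lesssim e_k$ because $\pi$ is Lipschitz. These slots contribute $\lesssim\sum_{2^k\le T}2^k\mathbf Ee_k\lesssim\sqrt T$.

In an unskipped slot of a good epoch, $x_t^*-\pi(\lambda)=J(u_t-\lambda)$, where the deterministic matrix $J$ is the linear part of $\pi$ on the chamber of $\lambda$. We use this expression also in the skipped slots of good epochs, and discard the skipped slots of bad epochs. The resulting error is $O(N_T)$, whose mean is $\lesssim\sqrt T$.

Now condition on the history $\mathcal H$ at the start of a good epoch. The costs are deterministic, so the epoch contributes at most a constant times
$$\sum_{t=n}^{2n-1}\big\|\mathbf E[u_t\mid\mathcal H]-\lambda\big\|. \tag{6}$$
Apply Lemma 3 to each source, with $Y_0=Z_{n,i}$ and $U(y)=m_i+\mathrm{clip}_\epsilon(y)$, continuing the recursion for $2n$ steps with these parameters. Because $|\lambda_i-m_i|\le\epsilon$, we have $|y-U(y)+\lambda_i|\le\max\{|y|,\epsilon\}$. Hence $\mathbf EY_{j+1}^2\le\mathbf EY_j^2+\epsilon^2+\nu^2$, and (6) is $\lesssim\|Z_n\|+\sqrt n$. By Lemma 5 its mean is $\lesssim\sqrt n$. Summing over the epochs proves the lemma, and with it Theorem 1. ∎

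### C. Proof of Theorem 2

Constants may now depend on the arrival law. The type of an epoch is decided before its arrivals occur. So any class of epochs defined at their start, with expected total length $L$, accounts for $O(L)$ expected arrivals and $O(L)$ regret.

**The last two cases.** If $\lambda$ is interior to a chamber not containing $0$, a batch epoch requires $e_k\ge\delta$. By Lemma 2, the expected number of batch slots is $O(1)$. If $\lambda$ lies on a wall, a batch epoch requires $e_k\ge\delta(m)=6s\epsilon\gtrsim n^{-1/6}$. This has probability $O(n^{-2/3})$, so the expected number of batch slots up to $T$ is $O(T^{1/3})$.

In the derivation of (4), the sum now omits the batch slots. Restoring them changes it by at most $\sum_{\text{batch }j\le T}(|\xi_j|+\gamma)$, whose mean is $O(1)$ or $O(T^{1/3})$ respectively. Lemmas 5 and 6 then apply to the remaining epochs and give the claims.

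**The first case.** Choose $n_0\ge4$ such that every good epoch with $n\ge n_0$ is a batch epoch, and call these epochs *regular*. They have $\ell=O(1)$. By Lemma 2, irregular epochs have expected total length $O(1)$, and epoch $k$ is irregular with probability $O(2^{-k})$.

Condition on the start of a regular epoch. Let $\chi_j$ indicate that block $j$ passes the test on its arrivals. Since $e_k\le\epsilon/2$, Chebyshev's inequality gives
$$\Pr(\chi_j=0)\le\frac{4s\nu^2}{\ell\epsilon^2}\le\frac{\epsilon}{4\bar b}.$$
Fix a source $i$. Over each block except the last, its store evolves by
$$y\mapsto(y+\zeta_j)^+,\qquad \zeta_j=a_{j,i}-\chi_j\ell(m_i+\epsilon).$$
The $\zeta_j$ are i.i.d., with variance $O(1)$ and mean at most $-\ell\epsilon/4$. Let $W_j$ be this recursion started from $0$. Started from $y\ge0$, it equals
$$\max\{W_j,\ y+\zeta_1+\dots+\zeta_j\}\le y+W_j. \tag{7}$$
Time reversal and the inequalities of Kingman and Doob give $\mathbf EW_j=O(1)$ and $\mathbf EW_j^2=O(j)$. The last block only adds its arrivals to the store.

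Let $y_k$ be the store at the start of epoch $k$ in the process that ignores irregular epochs. The recursion is monotone and $1$-Lipschitz. Hence the true store exceeds $y_k$ by at most the arrivals in irregular epochs, whose mean is $O(1)$. By (7) and Minkowski's inequality, $\mathbf Ey_k^2=O(2^k)$. Cauchy–Schwarz then gives
$$\mathbf E[y_{k+1};\ k\text{ irregular}]=\mathbf E[y_k;\ k\text{ irregular}]=O(1).$$

In a regular epoch, the sum of the $n/\ell-1$ increments has conditional mean at most $-\gamma n/4$. Its centered part $D$ has second moment $O(n)$. Using (7) and $(y-r)^+\le y^2/r$ for $r>0$,
$$\mathbf E[y_{k+1};\ k\text{ regular}]\le O(1)+\frac{4}{\gamma n}\,\mathbf E[(y_k+D)^2;\ k\text{ regular}]=O(1).$$
So the store has bounded mean at the start of every epoch, and by (7) at every block boundary. All other waiting data arrived in an irregular epoch, arrived in the current block, or was withdrawn for that block. Hence $V_T=O(1)$.

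For the regret we use (5). In a regular epoch all the $v_j$, including $0$, lie in the chamber of $\lambda$. Thus $x_t^*-\pi(\lambda)=J(b_t-\lambda)$ in every slot. Apply Lemma 3 to the blocks, with $U(y,\omega)=\chi\min\{y+a_i,\ell(m_i+\epsilon)\}$. By (7), the conditional value of $M$ is at most the initial store plus $O(1)$. The release is constant within each block, and the first block has length $O(1)$. So $\sum_t\|\mathbf E[b_t\mid\mathcal H]-\lambda\|$ has mean $O(1)$ in each regular epoch, and $R_T=O(\sqrt T)$. ∎

### D. Proofs of the Corollaries

*Corollary 1:* The proof of Theorem 1 uses three properties of the margin. It is $1$-Lipschitz, it is at most the distance to $\partial\Lambda$, and its value at $\lambda$ is at most the distance to the walls. In (a), $\hat\delta$ has all three and $\hat\delta(\lambda)=\delta_0$.

In (b), the same holds in each epoch beyond a fixed one, and the earlier epochs contribute constants. Define good epochs using $\gamma_k=1/(24s\log(k+2))$. Then (3) holds in these epochs up to time $T$ with the smallest value, $\gamma=\gamma_{\lfloor\log_2T\rfloor}$. Lemmas 5 and 6 follow as before, and $\Psi(T,\gamma)=O(\log T\log\log T)$. ∎

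*Corollary 2:* With $\delta_0=0$ every epoch is bad. Choose $\pi$ for the cost $\mathbf E\sum_tc_t$. Lemmas 4 and 5 and the bound for bad epochs do not use Assumption 3. ∎

*Corollary 3:* Take $T\ge4$ and consider first the policy of Corollary 2. Inequality (4) and the count of skips give, on every sample path,
$$\bar Q:=\max_{t\le T+1}\|Q_t\|\lesssim1+\max_{j\le T}\|S_j\|+\sum_{2^k\le T}2^ke_k.$$
Hence $\mathbf E\bar Q^2=O(T)$.

Let $n$ be the power of two in $(T/4,T/2]$, and let $m$ be the estimate formed in slot $n$. Set $\kappa=\frac14\max\{y\mid m+y\mathbf 1\in\Lambda\}$ and $\mu=m+4\kappa\mathbf 1$. Let $\tau\le T$ be the first slot $t\ge n$ with $\|Q_t\|\ge\kappa(T-t)$. From $\tau$ on, switch to any flow in $X(\min\{Q_t,\mu\})$, which is nonempty by Assumption 1.

Fix $\eta>0$ with $\lambda+5\eta\mathbf 1\in\Lambda$. The event $\mathcal G=\{\|m-\lambda\|\le\eta,\ \|Q_n\|<\eta T/2\}$ fails with probability $O(1/T)$. Its complement contributes $O(1)$ to the regret. It also contributes $O(1)$ to $V_T$, by $\|Q_{T+1}\|\le T\|\lambda\|+\|S_T\|$ and Cauchy–Schwarz.

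On $\mathcal G$ we have $\kappa\ge\eta$, $\tau>n$ and $\mu-\kappa\mathbf 1\succeq\lambda+\eta\mathbf 1$. At most $1+\bar Q/\eta$ slots are modified, so $R_T=O(\sqrt T)$.

Also on $\mathcal G$, we have $Q_{\tau,i}\le\kappa(T-\tau+1)+\lambda_{\tau-1,i}$, and $Q_{t+1}=(Q_t-\mu)^++\lambda_t$ for $t\ge\tau$. Unroll this recursion back to the last slot $t\ge\tau$ with $Q_{t,i}\le\mu_i$, or to $\tau$ if there is none. In either case,
$$Q_{T+1,i}\le\bar b+\max_l\sum_{j=l}^T(\xi_{j,i}-\eta).$$
Kingman's inequality bounds the mean by a constant. ∎

### E. Proofs of the Lower Bounds

Costs can be rescaled to meet the bound $G$, which changes only the constants in Theorem 3.

**Lemma 7** (Dual vectors)**.** *Extend $\Phi_c$ by $+\infty$ outside $\Lambda$. Each subgradient of $\Phi_c$ at $\lambda$ extends to a vector $y$, indexed by all buffers, such that*
$$g_y(x):=\langle c,x\rangle-\Phi_c(\lambda)+\langle y,Ex+\lambda\rangle\ge0\qquad\text{for all }x\in C.$$
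*For the constant cost $c$, every policy has $\mathbf E\sum_{t\le T}g_y(x_t)\le R_T+\|y\|_\infty V_T$.*

*Proof:* The subgradient inequality gives the first claim when $-Ex\in\mathbf R_+^s$. Suppose only that $Ex$ vanishes off the sources, and let $x^*\in X(\lambda)$ be optimal. Since $\lambda_{\min}>0$, the claim holds on the segment from $x^*$ to $x$ near $x^*$. The function is affine and vanishes at $x^*$, so the claim holds at $x$. Linear programming duality, applied to the constraints that $Ex$ vanish off the sources, supplies the remaining coordinates of $y$. Finally, the expected sum equals $R_T+\langle y,\mathbf EQ_{T+1}\rangle$. ∎

**Lemma 8** (Control effort)**.** *Let $Y_1=0$ and $Y_{t+1}=Y_t+a_t+\zeta_t$. Suppose the $\zeta_t$ are i.i.d., centered and nonconstant, with $\zeta_t$ independent of $Y_t$. There are $r,\kappa>0$, depending only on their law, such that*
$$B\ge\max\Big\{r,\ \max_{t\le T+1}\mathbf E|Y_t|\Big\}\quad\Longrightarrow\quad\mathbf E\sum_{t\le T}|a_t|\ge\frac{\kappa T}{B}-B.$$

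*Proof:* Choose $r$ with $\kappa:=\mathbf E[\zeta_t^2;|\zeta_t|\le r]/128>0$. The function $h(y)=\sqrt{B^2+y^2}$ is convex and $1$-Lipschitz, and $h''\ge1/(32B)$ on $[-3B,3B]$. Since $\Pr(|Y_t|\le2B)\ge1/2$, Taylor's formula gives
$$\mathbf Eh(Y_{t+1})\ge\mathbf Eh(Y_t+\zeta_t)-\mathbf E|a_t|\ge\mathbf Eh(Y_t)+\kappa/B-\mathbf E|a_t|.$$
Sum over $t$ and use $\mathbf Eh(Y_{T+1})-h(0)\le B$. ∎

*Proof of Theorem 3(a):* Some $\Phi_c$ has two distinct subgradients at $\lambda$. If $\lambda\in\partial\Lambda$, take $c=0$, with subgradients $0$ and an outer normal. Otherwise $\lambda$ lies in two chambers, so $\Phi$ is not differentiable there, and neither is one of its summands.

Extend the two subgradients to $y,y'$ by Lemma 7, and put $w=y-y'$. Set
$$Y_t=\langle w,Q_t\rangle,\qquad a_t=\langle w,Ex_t+\lambda\rangle,\qquad\zeta_t=\langle w,\xi_t\rangle.$$
Nonsingularity of the covariance makes $\zeta_t$ nonconstant. Also $|a_t|\le g_y(x_t)+g_{y'}(x_t)$. Since $V_T^*\ge\|\lambda\|$, we may take $B$ to be a constant multiple of $V_T^*$. Lemmas 7 and 8 give the result. ∎

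*Proof of Theorem 3(b):* The chamber of $\lambda$ is the set where $\Phi$ equals its tangent at $\lambda$. It omits $0$, so some summand $\Phi_c$ lies strictly above its tangent at $0$. Extend $\nabla\Phi_c(\lambda)$ to $y$ by Lemma 7. Then $g_y>0$ on $X(0)$, which equals $\{x\in C\mid Ex\succeq0\}$ by Assumption 1. By compactness there is $\theta>0$ such that $g_y(x)\ge\theta$ whenever $x\in C$ and $Ex\succeq-2\theta\mathbf 1$.

Let $p=\Pr(\|\lambda_t\|\le\theta)>0$ and $\ell=\lceil2V_T^*/\theta\rceil$. If $\ell>T$, then $V_T^*\ge\theta T/2$ and we are done. Otherwise take $\lfloor T/\ell\rfloor$ disjoint windows of $\ell$ slots.

With probability at least $p^\ell/2$, a given window starts with backlog at most $2V_T^*$ and all its arrivals have norm at most $\theta$. Backlogs are nonnegative, so the average action $\bar x$ in that window then satisfies $E\bar x\succeq-2\theta\mathbf 1$. The window contributes $\ell g_y(\bar x)\ge\ell\theta$ to $\sum_tg_y(x_t)$. Lemma 7 gives
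$$R_T+\|y\|_\infty V_T\ge\theta Tp^\ell/4,$$
and the claim follows from $\ell\le1+2V_T^*/\theta$. ∎

*Proof of Theorem 3(c):* Choose a source $i$ with nonconstant arrivals and use noiseless feedback. Define inductively
$$a_t=\mathbf E[(Ex_t+\lambda)_i\mid\lambda_1,\dots,\lambda_{t-1}],\qquad c_t=\mathrm{sign}(a_t)E^\top\mathbf e_i.$$
This is well defined because $x_t$ depends only on earlier costs. Against every $x\in X(\lambda)$ the regret is $\mathbf E\sum_t|a_t|$. The variables $Y_t=\mathbf E[Q_{t,i}\mid\lambda_1,\dots,\lambda_{t-1}]$ satisfy $Y_{t+1}=Y_t+a_t+\xi_{t,i}$ and $\mathbf E|Y_t|\le V_T^*$. Apply Lemma 8 as in part (a). ∎

*Proof of Proposition 2:* We may assume $V_T^*\le\sqrt T$. Let $b_t=x_{t,1}+x_{t,2}$. The benchmark costs $\delta T$, we have $x_{t,2}\ge(b_t-1)^+$, and $\mathbf E\sum_t(b_t-1)=\delta T-V_T$. Hence
$$\mathbf E\sum_{t\le T}(1-b_t)^+\le R_T+V_T\le(L+1)\sqrt T.$$
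Put $\beta=L'(\delta+T^{-1/2})\in[5\delta,1]$. Then
$$\mathbf E\exp(-\beta(\lambda_t-1))=\cosh\beta-\delta\sinh\beta\ge1+\beta^2/4.$$
The function $h(q)=\exp(-\beta q)$ is decreasing and $3\beta$-Lipschitz on $[-1,\infty)$. Since $Q_{t+1}\le Q_t+(\lambda_t-1)+(1-b_t)^+$,
$$\mathbf Eh(Q_{t+1})\ge(1+\beta^2/4)\,\mathbf Eh(Q_t)-3\beta\,\mathbf E(1-b_t)^+.$$
Sum over $t$, using $h(Q_{T+1})\le h(Q_1)$ and Jensen's inequality, to get $\beta T\exp(-\beta V_T^*)\le12(L+1)\sqrt T$. With $y=\delta\sqrt T$, this reads $\exp(\beta V_T^*)\ge3(1+y)$. Therefore
$$V_T^*\ge\frac{\sqrt T}{L'}\cdot\frac{1+\log(1+y)}{1+y}\ge\frac{\Psi(T,\delta)}{L'},$$
where the last step uses $\log(1+y)\le y$. ∎

## References

[1] V. Valls, G. Iosifidis, G. de Mel, and L. Tassiulas, "Online network flow optimization for multi-grade service chains," in *Proc. of IEEE INFOCOM*, 2020.

[2] Y. Kim and D. Lee, "Online convex optimization with stochastic constraints: Zero constraint violation and bandit feedback," arXiv:2301.11267, 2023.

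[3] X. Wei, H. Yu, and M. J. Neely, "Online primal-dual mirror descent under stochastic constraints," in *Proc. of ACM SIGMETRICS*, 2020.

[4] D. W. Walkup and R. J.-B. Wets, "Lifting projections of convex polyhedra," *Pacific J. Math.*, vol. 28, 1969.

[5] L. J. Billera and B. Sturmfels, "Fiber polytopes," *Annals of Mathematics*, vol. 135, 1992.

[6] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," in *Proc. of NIPS*, 2017.

[7] K. Yu, J. Lee, and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480, 2026.

[8] H. Yu and M. J. Neely, "A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints," *JMLR*, vol. 21, 2020.

[9] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

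[10] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[11] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] Vineeth B. S. and U. Mukherji, "On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue," arXiv:1311.0486, 2013.

[13] S. Kerimov, I. Ashlagi, and I. Gurvich, "Dynamic matching: Characterizing and achieving constant regret," *Management Science*, vol. 70, 2024.

[14] S. Chadaga and E. Modiano, "Drift plus optimistic penalty: A learning framework for stochastic network optimization with improved regret bounds," arXiv:2509.03762, 2025.

[15] Y. Dai and L. Huang, "Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks," arXiv:2408.16215, 2024.

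[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. of ICML*, 2003.

[17] V. Dani, T. Hayes, and S. Kakade, "The price of bandit information for online optimization," in *Proc. of NIPS*, 2007.

[18] P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, and A. Tewari, "High-probability regret bounds for bandit online linear optimization," in *Proc. of COLT*, 2008.

[19] C. Zhao, S. Ito, and S. Li, "Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond," arXiv preprint, 2025.

[20] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[21] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
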